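\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\mt}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}

\title{A Short Proof of the Li--Fridman--Weiss Theorem on
Finite-Dimensional Output Regulation of Parabolic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Fridman and Weiss designed a finite-dimensional error feedback regulator
for a 1-D reaction-diffusion equation with Neumann actuation and a non-local
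output. Under a transmission zero condition and approximate observability of
the plant combined with the exosystem, their main theorem says that certain
LMIs guarantee exponential regulation, and that, for fixed assigned poles,
these LMIs are feasible for all large observer dimensions. We give a short,
self-contained proof for the same plants and the same controller. The observer
gain is computed from a matrix pair whose limit is a restriction of the
combined system, and is therefore observable. One Lyapunov inequality of fixed
size then solves the LMIs for all large dimensions. The printed statement needs
two corrections, in one LMI entry and in the initial data of the decay
estimates. We show that it is false without them.
\end{abstract}

\noindent\textit{Key words:} output regulation; parabolic systems;
finite-dimensional control; LMI feasibility.

\section{Introduction}

A regulator has to stabilize a plant and make its output follow a reference in
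spite of disturbances. For linear systems, the structure of regulators is
governed by the internal model principle \cite{FW}. When the plant is a partial
differential equation, one also wants the regulator to be finite-dimensional,
with an order that can be computed.

For the stabilization of parabolic systems, observers that contain a number of
stable modes in addition to the unstable ones go back to \cite{Sakawa,Balas}.
Katz and Fridman \cite{KF} gave linear matrix inequalities (LMIs) that determine
how many modes suffice. Katz, Basre and Fridman \cite{KBF} shortened the
feasibility proof by isolating a closed-loop subsystem of fixed size. A
small-gain analysis is given in \cite{GM}. Different controllers, based on
Galerkin approximation, are designed in \cite{PP} for regulation and in
\cite{NP} for stabilization.

Li, Fridman and Weiss \cite{LFW} extended the LMI method to output regulation.
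Since the exosystem drives every mode, their observer gain has full order and
changes with the number $N$ of modes. The main difficulty in their result
\cite[Theorem~4.1]{LFW} is thus to prove feasibility for large $N$. Their proof,
the only one we know of, first establishes observability through the
feedforward gain, a Hautus test and the zeros of truncated transfer functions
(Proposition~3.3 and Lemma~3.1 there). It then bounds several matrix
exponentials of growing size uniformly in $N$ (Lemmas~4.1--4.3 and a
convolution estimate), in order to bound the solution of a Lyapunov equation of
growing size.

\textbf{We prove this theorem, under its original Assumptions~\ref{a:zero}
and~\ref{a:obs}, by replacing these two chains of arguments with two short
lemmas.} Lemma~\ref{l:obs} identifies the limit of the pair used for pole
placement with a restriction of the uncontrolled system to an invariant
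subspace, so its observability is inherited. Lemma~\ref{l:lyap} writes down a
Lyapunov function with three terms whose weights do not depend on $N$. The proof
needs no Hautus test, no transfer function and no estimate of a matrix
exponential.

The controller, the change of variable $\eta$ below, and the passage to the
limit in Ackermann's formula are from \cite{LFW}. Isolating a subsystem of fixed
size and giving a large weight to an autonomous error is the method of
\cite[Theorem~2.1]{KBF}, where the gain does not depend on $N$. The sufficiency
of the LMIs is proved as in \cite{KF,KBF,LFW}. What is new here is the
restriction argument, and the observation that the method of \cite{KBF} applies
to the full-order gain once the variable $\eta$ is used in the whole closed
loop. No result of these papers is assumed.

Remark~\ref{r:print} compares our statement with the printed one and explains
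the two corrections. The extension to delayed measurements
\cite[Theorem~5.1]{LFW} is a separate result, which we do not treat.

\textbf{Notation:} $\|\cdot\|$ is the Euclidean norm, the induced matrix norm or
the norm of $L^2(0,1)$, and $\langle f,g\rangle=\int_0^1fg\,\dd x$. The symbol
$\col$ stacks its arguments. Matrix inequalities refer to quadratic forms, and
$*$ marks entries determined by symmetry.

\section{Problem setup}

The plant, the exosystem and the measured tracking error are
\begin{equation}\label{plant}
\begin{aligned}
&z^o_t=(p z^o_x)_x+q z^o+g\,d_1w,\qquad
 z^o_x(0,t)=d_2w(t),\qquad z^o_x(1,t)=u(t)+d_3w(t),\\
&\dot w=Sw,\qquad e(t)=\langle c,z^o(\cdot,t)\rangle+Qw(t).
\end{aligned}
\end{equation}
All data are real. Here $x\in[0,1]$, $u(t)\in\mathbb R$,
$w(t)\in\mathbb R^{n_w}$, $g,c\in L^2(0,1)$, and $d_i,Q$ are row vectors. The
eigenvalues of $S$ have nonnegative real parts. The coefficients
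$p\in C^2[0,1]$ and $q\in C^1[0,1]$ satisfy $p\ge p_m>0$ and $q\le q_M$, where
the upper bound $q_M$ is chosen nonnegative. Solutions are mild solutions,
continuous in $t$ with values in $L^2(0,1)$.

A controller driven by $e$ \emph{solves the output regulation problem} if
$e(t)\to0$ for all initial states and the closed loop is exponentially stable
when $w=0$.

\section{Controller design}

\subsection{Steady state formulation}

For $s\in\mathbb C$, let $\phi(\cdot,s)$ solve $(p\phi')'+(q-s)\phi=0$ with
$\phi(0)=1$ and $\phi'(0)=0$. Throughout the paper we make the two assumptions of
\cite{LFW}: the transmission zero condition, and approximate observability of
\eqref{plant} in infinite time.

\begin{assumption}\label{a:zero}
$\langle c,\phi(\cdot,s)\rangle\ne0$ for every eigenvalue $s$ of $S$.
\end{assumption}

\begin{assumption}\label{a:obs}
If $u\equiv0$ and $e\equiv0$ on $[0,\infty)$, then $z^o(\cdot,0)=0$ and
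$w(0)=0$.
\end{assumption}

\begin{proposition}\label{p:reg}
There is a unique pair of real rows $\Pi\in H^2(0,1;\mathbb R^{1\times n_w})$,
$\Gamma\in\mathbb R^{1\times n_w}$ with
\[
(p\Pi')'+q\Pi-\Pi S=-gd_1,\quad \Pi'(0)=d_2,\quad \Pi'(1)=\Gamma+d_3,\quad
\langle c,\Pi\rangle+Q=0 .
\]
\end{proposition}

This is the part of \cite[Proposition~3.1]{LFW} that defines the steady state; a
short proof is in the Appendix. The transient state $z=z^o-\Pi w$ satisfies
\begin{equation}\label{transient}
z_t=(pz_x)_x+qz,\quad z_x(0,t)=0,\quad z_x(1,t)=v(t):=u(t)-\Gamma w(t),\quad
e=\langle c,z\rangle .
\end{equation}
Assumption~\ref{a:obs} is unchanged if $z^o$ is replaced by $z$.

\subsection{Modal decomposition}

We use the following classical facts (see, e.g., \cite{Orlov}). The operator
$f\mapsto-(pf')'-qf$ with Neumann conditions has an orthonormal basis of
uniformly bounded eigenfunctions $\phi_n$. Its eigenvalues
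$\lambda_1<\lambda_2<\cdots$ satisfy $\lambda_n\ge\pi^2p_m(n-1)^2-q_M$.

With $z_n=\langle z,\phi_n\rangle$, $b_n=p(1)\phi_n(1)$ and
$c_n=\langle c,\phi_n\rangle$, system \eqref{transient} is equivalent to
\begin{equation}\label{modes}
\dot z_n=-\lambda_nz_n+b_nv\quad(n\ge1),\qquad e=\sum_{n\ge1}c_nz_n .
\end{equation}
Fix $b_M\ge\sup_n|b_n|$. We have $b_n\neq0$ because $\phi_n'(1)=0$. Also
$c_n\ne0$, by Assumption~\ref{a:obs} applied to $z=e^{-\lambda_nt}\phi_n$,
$w=0$. In particular $\|c\|_N^2:=\sum_{n>N}c_n^2>0$.

Fix a decay rate $\delta>0$ and $N_0$ with $\lambda_{N_0+1}>\delta$. From now on
$N$ denotes an integer with
\begin{equation}\label{N}
N>N_0,\qquad \pi^2p_m(N-1)^2>q_M .
\end{equation}
For $k>m:=N-1$ we have $\lambda_{k+1}\ge(k/m)^2(\pi^2p_mm^2-q_M)$. Since
$\sum_{k>m}k^{-2}\le1/m$,
\begin{equation}\label{rho}
\sum_{n>N}\frac{b_n^2}{\lambda_n}\le
\rho_N:=\frac{b_M^2(N-1)}{\pi^2p_m(N-1)^2-q_M}.
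\end{equation}
Put $z^N=\col\{z_n\}_{n=1}^N$, $A^N=\diag\{-\lambda_n\}_{n=1}^N$,
$B^N=\col\{b_n\}_{n=1}^N$ and $C^N=[c_1,\dots,c_N]$. The superscripts $N_0$ and
$N-N_0$ refer in the same way to the ranges $n\le N_0$ and $N_0<n\le N$.

\subsection{Observability of the truncated system}

When $u=0$, the vector $\xi=\col\{w,z^{N_0}\}$ of dimension $N_1=n_w+N_0$ obeys
\[
\dot\xi=A_S\xi,\qquad A_S=\mt{S&0\\-B^{N_0}\Gamma&A^{N_0}} .
\]
For $n>N_0$, the number $-\lambda_n$ is not an eigenvalue of $A_S$. Hence
\begin{equation}\label{syl}
k_nA_S=-\lambda_nk_n-b_n[\Gamma\ \ 0]
\end{equation}
has the unique solution
$k_n=-b_n[\Gamma\ \ 0](\lambda_nI+A_S)^{-1}=O(n^{-2})$. Equations \eqref{syl}
with $n\le N$ are the rows of the Sylvester equation of \cite{LFW}. Define
\[
\cK=\col\{k_n\}_{n=N_0+1}^N,\qquad
\cC_N=[0\ \ C^{N_0}]+\sum_{n=N_0+1}^Nc_nk_n .
\]
As $N\to\infty$, $\|\cK\|$ stays bounded and $\cC_N$ has a limit $\cC_\infty$.

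\begin{lemma}\label{l:obs}
The pair $(A_S,\cC_N)$ is observable for $N=\infty$ and for all large $N$.
\end{lemma}

\begin{proof}
Given $\xi_0$, set $\col\{w,z^{N_0}\}=\xi(t)=e^{A_St}\xi_0$ and
$z_n=k_n\xi$ for $n>N_0$. Then $z=\sum z_n\phi_n$ is continuous in $L^2(0,1)$.
By \eqref{syl}, it solves \eqref{modes} with $u=0$, and its output is
$e(t)=\cC_\infty e^{A_St}\xi_0$. If this output vanishes identically,
Assumption~\ref{a:obs} gives $\xi_0=0$. This settles $N=\infty$, and
observability is an open condition.
\end{proof}

\subsection{Observer-based controller construction}

We recall the design of \cite{LFW}. Two choices are made independently of $N$.
The first is a row $K_0$ such that $A^{N_0}+B^{N_0}K_0+\delta I$ is Hurwitz; it
exists since the $\lambda_n$ are distinct and $b_n\ne0$. The second is a real
monic polynomial $\chi$ of degree $N_1$ with all roots in
$\operatorname{Re}s<-\delta$.

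Whenever $\mathcal O_N=\col\{\cC_NA_S^j\}_{j=0}^{N_1-1}$ is invertible,
Ackermann's formula
\[
\ell_N=-\chi(A_S)\,\mathcal O_N^{-1}\col\{0,\dots,0,1\}
\]
gives $A_S+\ell_N\cC_N$ the characteristic polynomial $\chi$. By
Lemma~\ref{l:obs}, this applies to $N=\infty$ and to all large $N$, and
$\ell_N\to\ell_\infty$. The controller is
\begin{equation}\label{controller}
\begin{aligned}
\frac{\dd}{\dd t}\mt{\hat w\\ \hat z^N}
&=\mt{S&0\\-B^N\Gamma&A^N}\mt{\hat w\\ \hat z^N}+\mt{0\\B^N}u
 +\mt{L^w\\L^N}(C^N\hat z^N-e),\\
u&=\Gamma\hat w+K_0\hat z^{N_0},\qquad
\col\{L^w,L^N\}=\col\{\ell_N,\cK\ell_N\}.
\end{aligned}
\end{equation}
Let $\tilde w=\hat w-w$, $\tilde z^N=\hat z^N-z^N$ and
$X_0=\col\{\hat z^N,\tilde w,\tilde z^N\}$. The closed loop consists of
\eqref{modes} for $n>N$ and
\begin{equation}\label{loop}
\dot X_0=FX_0+\cL\zeta,\qquad v=\bar KX_0,
\end{equation}
where $\zeta=\sum_{n>N}c_nz_n$ and, with $K=[K_0\ \ 0]\in\mathbb R^{1\times N}$,
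\[
F=\mt{A^N+B^NK&0&L^NC^N\\0&S&L^wC^N\\0&-B^N\Gamma&A^N+L^NC^N},\qquad
\cL=-\mt{L^N\\L^w\\L^N},\qquad \bar K=[K\ \ \Gamma\ \ 0].
\]
It has a unique global solution for every initial state with
$z(\cdot,0)\in L^2(0,1)$; see the Appendix.

\section{Stability analysis}

Write $DV=\dot V+2\delta V$. If $V$ is a quadratic form in $X_0$, we compute $DV$
along \eqref{loop} with $\zeta$ as a free variable, so that $DV$ is a quadratic
form in $(X_0,\zeta)$. For every $\zeta$, subtracting the third block row of
\eqref{loop} from the first gives back the differential equations \eqref{modes}
for $n\le N$. For $n>N_0$ and $\alpha>\frac12$, these equations and Young's
inequality give
\begin{equation}\label{young}
D(z_n^2)\le-\mu_nz_n^2+\alpha\frac{b_n^2}{\lambda_n}v^2,\qquad
\mu_n=\Bigl(2-\frac1\alpha\Bigr)\lambda_n-2\delta ,
\end{equation}
and $\mu_n$ increases with $n$.

\begin{lemma}\label{l:lyap}
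There is $\gamma>0$ such that, for every large $N$, some $P>0$ satisfies
\[
D(X_0^\top PX_0)\le-\|X_0\|^2+\gamma\zeta^2\qquad\text{for all }X_0,\zeta .
\]
\end{lemma}

\begin{proof}
Let $\tilde\xi=\col\{\tilde w,\tilde z^{N_0}\}$, and use the coordinates
\[
\psi=\col\{z^{N_0},\tilde\xi\},\qquad
\eta=\tilde z^{N-N_0}-\cK\tilde\xi,\qquad z^{N-N_0}.
\]
They determine $X_0$ through $\tilde z^{N-N_0}=\eta+\cK\tilde\xi$ and
$\hat z^N=z^N+\tilde z^N$, a linear map whose norm is bounded in $N$. The output
injection cancels in $\dot\eta$, because the gain is
$\col\{\ell_N,\cK\ell_N\}$. Using \eqref{syl} and
$C^N\tilde z^N=\cC_N\tilde\xi+C^{N-N_0}\eta$, we get
\begin{equation}\label{core}
\dot\eta=A^{N-N_0}\eta,\qquad
\dot\psi=H_N\psi+G_N(C^{N-N_0}\eta-\zeta),\qquad v=\kappa\psi,
\end{equation}
where
\[
H_N=\mt{A^{N_0}+B^{N_0}K_0&B^{N_0}[\Gamma\ \ K_0]\\0&A_S+\ell_N\cC_N},\qquad
G_N=\mt{0\\ \ell_N},\qquad \kappa=[K_0\ \ \Gamma\ \ K_0].
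\]
These matrices have fixed size and converge as $N\to\infty$, and
$H_\infty+\delta I$ is Hurwitz by design.

Put $\mu=\lambda_{N_0+1}-\delta>0$. Take $\alpha=\lambda_{N_0+1}/\mu$ in
\eqref{young}, so that $\mu_n\ge\mu$. With
$\beta=\alpha\|\kappa\|^2\sum_{n>N_0}b_n^2/\lambda_n<\infty$, we obtain
\[
D\|z^{N-N_0}\|^2\le-\mu\|z^{N-N_0}\|^2+\beta\|\psi\|^2,\qquad
D\|\eta\|^2\le-2\mu\|\eta\|^2 .
\]
By Lyapunov's theorem, there is $P_0>0$ with
\[
P_0H_N+H_N^\top P_0+2\delta P_0<-(\beta+\mu+1)I
\]
for $N=\infty$, and hence for all large $N$. Let $h>0$ bound $\|P_0G_N\|^2$ for
these $N$. Then Young's inequality gives
\[
D(\psi^\top P_0\psi)\le-(\beta+\mu)\|\psi\|^2+2h\|c\|^2\|\eta\|^2+2h\zeta^2 .
\]
Consequently the positive definite form
\[
W=\psi^\top P_0\psi+\|z^{N-N_0}\|^2
  +\Bigl(\frac12+\frac{h\|c\|^2}{\mu}\Bigr)\|\eta\|^2
\]
satisfies
\[
DW\le-\mu\bigl(\|\psi\|^2+\|z^{N-N_0}\|^2+\|\eta\|^2\bigr)+2h\zeta^2
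\le-\varepsilon\|X_0\|^2+2h\zeta^2,
\]
with $\varepsilon>0$ independent of $N$. Take $X_0^\top PX_0=W/\varepsilon$ and
$\gamma=2h/\varepsilon$.
\end{proof}

The main result is stated in terms of
\begin{align*}
M_{11}&=PF+F^\top P+2\delta P+\alpha\rho_N\bar K^\top\bar K,\\
E(t)&=\|z^o(\cdot,t)-\Pi w(t)\|^2+\|\hat z^N(t)\|^2+\|\hat w(t)-w(t)\|^2 .
\end{align*}

\begin{theorem}\label{t:main}
Let Assumptions~\ref{a:zero} and~\ref{a:obs} hold, and fix $\delta,N_0,K_0,\chi$
as above.

\textup{(i)} Let $N$ satisfy \eqref{N}, and let the controller
\eqref{controller} be defined. Suppose that $P>0$ and $\alpha>\frac12$ satisfy
\begin{equation}\label{lmi}
\mt{M_{11}&P\cL&0\\
 {*}&2(\delta-\lambda_{N+1})\|c\|_N^{-2}&1\\
 {*}&{*}&-\alpha\|c\|_N^2/\lambda_{N+1}}<0,\qquad
(1-2\alpha)\lambda_{N+1}+2\alpha\delta<0 .
\end{equation}
Then \eqref{controller} solves the output regulation problem. More precisely,
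there is $\alpha_0\ge1$ such that, for all $z^o(\cdot,0)\in L^2(0,1)$, all
initial states of the exosystem and the controller, and all $t\ge0$,
\begin{equation}\label{decay}
E(t)\le\alpha_0e^{-2\delta t}E(0),\qquad
|e(t)|^2\le\alpha_0\|c\|^2e^{-2\delta t}E(0).
\end{equation}

\textup{(ii)} For all sufficiently large $N$, the controller is defined and the
LMIs \eqref{lmi} are feasible.
\end{theorem}

\begin{proof}
Take the Schur complement with respect to the last diagonal entry. The LMIs then
say exactly that $\mu_{N+1}>0$ and
\begin{equation}\label{form}
D(X_0^\top PX_0)+\alpha\rho_Nv^2<\mu_{N+1}\|c\|_N^{-2}\zeta^2
\qquad\text{for all }(X_0,\zeta)\ne0 .
\end{equation}

(i) Along a closed-loop solution, $\zeta^2\le\|c\|_N^2\sum_{n>N}z_n^2$. Let
$V_J=X_0^\top PX_0+\sum_{n=N+1}^Jz_n^2$. Adding \eqref{young} for $N<n\le J$ to
\eqref{form}, and using \eqref{rho}, gives
\[
\dot V_J+2\delta V_J\le\mu_{N+1}\sum_{n>J}z_n^2 .
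\]
Multiply by $e^{2\delta t}$, integrate, and let $J\to\infty$. By dominated
convergence, $V_\infty(t)\le e^{-2\delta t}V_\infty(0)$. Since
$z^N=\hat z^N-\tilde z^N$, the forms $V_\infty$ and $E$ are equivalent. Together
with $|e|\le\|c\|\,\|z\|$, this proves \eqref{decay}. When $w=0$, $E$ is the
squared norm of the closed-loop state, so the closed loop is exponentially
stable.

(ii) The controller is defined for large $N$ by Lemma~\ref{l:obs}. Take
$\alpha=1$ and $P$ from Lemma~\ref{l:lyap}. Then $\mu_{N+1}>0$ and \eqref{form}
hold as soon as
\[
\rho_N\|\bar K\|^2<1,\qquad \lambda_{N+1}-2\delta>\gamma\|c\|_N^2 .
\]
Both hold for large $N$, since $\rho_N\to0$, $\lambda_{N+1}\to\infty$,
$\|c\|_N\le\|c\|$, and $\gamma$ and $\|\bar K\|$ do not depend on $N$.
\end{proof}

\begin{remark}\label{r:print}
Theorem~\ref{t:main} is \cite[Theorem~4.1]{LFW} with two corrections.

(a) The printed $M_{11}$ contains $2\delta I$ in place of $2\delta P$. It is
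$2\delta P$ that arises from the expression $\dot V+2\delta V$ computed there,
and that appears in \cite{KBF}. Our proof covers the printed LMIs too. They are
feasible for large $N$: in (ii), replace $P$ and $\gamma$ by $(1+2\delta)P$ and
$(1+2\delta)\gamma$. They also imply \eqref{lmi} with
$\delta/\max\{1,\|P\|\}$ in place of $\delta$, and hence regulation at that
rate. They do not imply the rate $\delta$, as Section~\ref{s:ex} shows.

(b) The printed estimates for $\|z(\cdot,t)\|^2$ and $|e(t)|^2$ have
$\|z(\cdot,0)\|^2$ and $|e(0)|^2$, respectively, in place of $E(0)$. Neither can
hold. Indeed, start from $z(\cdot,0)=0$, $w(0)\ne0$ and the zero controller
state. Either estimate would force $e\equiv0$. The controller would then stay at
zero, so $u\equiv0$, contrary to Assumption~\ref{a:obs}.

We have also made explicit three conventions used in the proof in \cite{LFW}: the
assigned poles do not depend on $N$, the denominator of $\rho_N$ is positive,
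and $q_M\ge0$ (that proof uses $\sqrt{q_M}$). None of them restricts the plant.
\end{remark}

\section{An example}\label{s:ex}

This example is needed only to justify correction (a). Take $p=1$, $q=0$,
$n_w=1$, $S=0$, $d_1=d_2=Q=0$ and $d_3=-1$, so that $\Pi=0$ and $\Gamma=1$. Here
$\lambda_n=\pi^2(n-1)^2$, $b_1=1$, and $|b_n|=\sqrt2$ for $n\ge2$. Let $c_1=1$
and $c_n=-1/(nb_n)$ for $n\ge2$.

Assumption~\ref{a:zero} holds since $\langle c,\phi(\cdot,0)\rangle=c_1$. If
$u=0$, then $z_1(t)=z_1(0)-tw$ and the rest of the state is bounded. So
$e\equiv0$ forces $w=0$, and then $\sum c_nz_n(0)e^{-\lambda_nt}\equiv0$ forces
$z(\cdot,0)=0$. Thus Assumption~\ref{a:obs} holds.

Choose $N_0=1$, $K_0=-1$ and $\chi(s)=(s+2)(s+3)$. This design is admissible for
every $\delta\in(0,1)$. Take $P$ from Lemma~\ref{l:lyap} for $\delta=\frac12$. As
in the proof of (ii), for large $N$ the matrix $3P$ and $\alpha=1$ satisfy the
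printed LMIs for all $\delta\in(0,1)$ simultaneously. Fix such an $N$.

With $\sigma=\sum_{n=2}^N1/(n\lambda_n)$, we have $\cC_N=[\sigma\ \ 1]$ and
$\ell_N=\col\{6,-5-6\sigma\}$. By \eqref{core} and \eqref{modes}, the transfer
functions from $\zeta$ to $v$ and from $v$ to $\zeta$ are
\[
T(s)=-\frac{s\,((11+6\sigma)s+6)}{(s+1)(s+2)(s+3)},\qquad
R(s)=-\sum_{n>N}\frac1{n(s+\lambda_n)} .
\]
The product $TR$ vanishes at $0$ and tends to $+\infty$ as $s\downarrow-1$. Hence
$T(s_0)R(s_0)=1$ for some $s_0\in(-1,0)$. The closed loop therefore has the
solution
\[
v=e^{s_0t},\qquad z_n=\frac{b_nv}{s_0+\lambda_n},\qquad
X_0=(s_0I-F)^{-1}\cL R(s_0)v .
\]
For $\delta\in(-s_0,1)$, the printed LMIs hold, but $z$ does not decay at the
rate $\delta$.

\section{Conclusion}

The feasibility of the LMIs of \cite{LFW} rests on two facts. The limiting design
pair is a restriction of an observable system. In suitable coordinates, the
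neglected modes act on the input only through a subsystem of fixed size whose
coefficients converge. One Lyapunov matrix for the limit of this subsystem then
serves all large observer dimensions.

\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{p:reg}]
After a complex change of basis, $S$ is upper triangular. The $j$-th entry of
$\Pi$ must then satisfy
\[
(p\Pi_j')'+(q-S_{jj})\Pi_j=\sum_{i<j}S_{ij}\Pi_i-g\,(d_1)_j,\qquad
\Pi_j'(0)=(d_2)_j .
\]
Given the earlier entries, the $H^2$ solutions form an affine line with direction
$\phi(\cdot,S_{jj})$. By Assumption~\ref{a:zero}, exactly one of them has
$\langle c,\Pi_j\rangle=-Q_j$. This determines $\Pi$, and
$\Gamma=\Pi'(1)-d_3$. In the original basis the equations are real, so their
unique solution is real.
\end{proof}

\begin{proof}[Well-posedness of the closed loop]
Given $X_0\in C([0,\tau];\mathbb R^{2N+n_w})$, put $v=\bar KX_0$ and
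\[
z_n(t)=e^{-\lambda_nt}z_n(0)+b_n\int_0^te^{-\lambda_n(t-s)}v(s)\,\dd s,
\qquad n>N .
\]
The square of the last term is at most
$\tau\,b_n^2(2\lambda_n)^{-1}\sup|v|^2$. By \eqref{rho}, $(z_n)_{n>N}$ is
continuous with values in $\ell^2$, and $X_0\mapsto\zeta$ is Lipschitz in the
supremum norm with constant $O(\sqrt\tau)$. The integral form of \eqref{loop} is
therefore a contraction for some $\tau>0$ independent of the initial state.
Repeating this on successive intervals gives a unique global solution.
\end{proof}

\end{document}
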